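# UE Sampling in Wireless Federated Learning: A Sharp Participation Threshold for FEDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) over a shared uplink becomes cheaper when only some of the user equipments (UEs) transmit in each round. The FEDL algorithm of Dinh et al. is run in this way in experiments, but its convergence theory assumes that all UEs take part. We determine how far that theory can be extended. Suppose that $S$ of $N$ UEs are sampled, the local accuracy is $\theta$, and the losses are smooth and strongly convex with condition number $\rho$ and a common minimizer. For large $\rho$ and $10\le S<N$, the worst case is governed by
$$\chi=\frac{\rho}{4}\sqrt{\frac{N-S}{S(N-1)}}+\frac{\theta\sqrt\rho}{2}.$$
If $\chi\le1-\varepsilon$, FEDL halves its error in $O(\rho^2)$ rounds. If $\chi\ge1+\varepsilon$, there is a single instance on which it needs $N^{\Omega(\rho)}$ rounds for every constant hyper-learning rate. With exact local solutions, a large network therefore needs $(1+o(1))\rho^2/16$ UEs per round, and a small one may not tolerate even one absent UE. For losses without a common minimizer, we find the order of the error floor and show that decaying the hyper-learning rate does not remove it.

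## I. Introduction

Mobile devices hold data that are too sensitive, or too large, to be moved to a data center. FL [2] trains a model on such data by letting each UE compute locally and send an update to an edge server. In a wireless network these updates share one uplink, so the duration of a round grows with the number of participants. The usual remedy is to sample a cohort of UEs in each round.

Dinh et al. [1] proposed FEDL, in which each UE approximately minimizes its own loss corrected by an estimate of the global gradient. FEDL needs one exchange per round, no proximal term and no memory at the UEs. Its linear convergence theorem assumes only smoothness and strong convexity, and it is the basis of a resource allocation problem for training time and energy. That theorem requires full participation. The authors point out this restriction and report good experimental performance with 10 of 100 UEs.

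One might expect sampling to add only noise, which a small hyper-learning rate would average out. We show that this is false in the worst case. Our contributions are the following.

- We prove convergence of FEDL with UE sampling below the threshold $\chi=1$, with no similarity assumption on the UEs (Theorem 1).
- Above the threshold, we construct losses with a common minimizer on which FEDL makes no progress for exponentially many rounds (Theorem 2). With polynomially decaying rates, it never makes progress, with high probability. Adding a quadratic block gives one instance that defeats every constant rate (Corollary 1). The threshold is therefore asymptotically exact, including its constants.
- We give matching bounds, up to a constant factor, on the error floor when the UEs have different minimizers (Theorems 1 and 3).

Section II reviews related works and Section III gives the model. Sections IV and V contain the upper and lower bounds. Section VI applies them to the wireless uplink, and Section VII concludes. All proofs are in the Appendix.

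## II. Related Works

The local problem of FEDL descends from DANE [3]. The analyses of DANE, of its inexact version [4] and of its wireless deployment [5] all use the exact global gradient.

The closest work on sampling is FedDANE [6], which estimates this gradient from a cohort. Its authors prove sufficient decrease under a gradient dissimilarity bound and a large proximal weight. They observe poor empirical performance, attribute it partly to low participation, and leave a one-exchange variant with stale gradients for future work. They do not prove a lower bound. S-DANE [7] also treats sampling with a proximal term. Recent lower bounds for SCAFFOLD [8] show that sampling limits the benefit of local steps, which is a question of speed. To our knowledge, no participation threshold for FEDL has been established.

Several ideas in our proofs have precedents. Glasgow et al. [9] use piecewise quadratic losses to turn centered noise into a bias of Local SGD, although that bias vanishes with the step size. Reddi et al. [10] show that Adam can fail because its scaling is correlated with its gradient noise. Wolfe [11] gives a nonsmooth convex function on which steepest descent jams at a point that is not optimal. Choosing a sample size to control the relative gradient error goes back at least to [12]. The new ingredient here is a smooth trap in which the averaging at the server cancels the progress of the UEs, at every small step size.

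## III. System Model

We consider one edge server and $N\ge2$ UEs with equal data sizes. The learning problem is
$$\min_{w\in\mathbb R^d}F(w):=\frac1N\sum_{n=1}^NF_n(w).\tag{1}$$

**Assumption 1.** Every $F_n$ is $L$-smooth and $\beta$-strongly convex.

We write $\rho=L/\beta$, denote the solution of (1) by $w^*$, and put
$$\Delta_t=F(w^t)-F(w^*),\qquad \zeta^2=\frac1N\sum_n\|\nabla F_n(w^*)\|^2.$$
Thus $\zeta=0$ means that the UEs have a common minimizer. Norms are Euclidean, or Frobenius for matrices.

The cohorts $\mathcal S_0,\mathcal S_1,\dots$ are independent uniform subsets of size $S$, and "avg" denotes the mean over a cohort. The gradient estimate, called $\nabla\bar F^t$ in [1], is denoted by $g^t$. We initialize it as $g^0=\operatorname{avg}_{n\in\mathcal S_0}\nabla F_n(w^0)$.

**Local update.** In round $t\ge1$, each UE $n\in\mathcal S_t$ forms
$$J_n^t(w)=F_n(w)+\langle\eta_tg^{t-1}-\nabla F_n(w^{t-1}),w\rangle$$
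and returns $w_n^t$ with $\|\nabla J_n^t(w_n^t)\|\le\theta\|\nabla J_n^t(w^{t-1})\|$, where $\theta\in[0,1)$. Equivalently,
$$\nabla F_n(w_n^t)=\nabla F_n(w^{t-1})-\eta_t\tilde g_n^{t-1},\qquad\|\tilde g_n^{t-1}-g^{t-1}\|\le\theta\|g^{t-1}\|.\tag{2}$$

**Global update.** The server sets
$$w^t=\operatorname{avg}_{n\in\mathcal S_t}w_n^t,\qquad g^t=\operatorname{avg}_{n\in\mathcal S_t}\nabla F_n(w_n^t).\tag{3}$$

Since $\nabla F_n$ is a bijection, $\tilde g_n^{t-1}$ determines $w_n^t$. A *$\theta$-run* is any execution of (2)–(3) whose choices do not depend on future cohorts. The *exact run* has $\tilde g_n^{t}=g^{t}$, and it is a $\theta$-run for every $\theta$.

The hyper-learning rate is constant in [1]. Our lower bounds allow any *admissible* schedule, meaning positive rates with
$$0\le1/\eta_{t+1}-1/\eta_t\le1.\tag{4}$$
This includes constant rates and $\eta_t=(t+t_0)^{-p}$ with $0<p\le1$. Finally, we define
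$$\sigma=\frac{N-S}{S(N-1)},\qquad\chi=\frac{\rho\sqrt\sigma}4+\frac{\theta\sqrt\rho}2.\tag{5}$$

## IV. Convergence of FEDL with UE Sampling

We first compare the gradient error that sampling creates with the error that a local update tolerates. Let $\tau=(\rho+1)/(2\sqrt\rho)$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*a) For every $w$ and a uniform cohort,*
$$\Big(\mathbb E\|\operatorname{avg}\nabla F_n(w)-\nabla F(w)\|^2\Big)^{1/2}\le\sqrt\sigma\Big(\tfrac{\sqrt\rho}2\|\nabla F(w)\|+\zeta\Big).$$

*b) If $\nabla F_n(w+d_n)=\nabla F_n(w)-\eta\tilde g$, then for every vector $p$,*
$$\langle p,d_n\rangle\le-\frac{\eta}{L+\beta}\big(\|p\|^2-\tau^2\|p-\tilde g\|^2\big).$$

**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and suppose that $(1+\rho^{-1})(1+\theta)\chi\le1-\varepsilon$. For a constant rate $\eta\le\varepsilon/(30\rho)$, every $\theta$-run satisfies*
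$$\mathbb E\Delta_t\le\Big(1-\frac{\varepsilon\eta}{2\rho}\Big)^t\Delta_0+\frac{10\rho\sigma\zeta^2}{\varepsilon^2\beta}.\tag{6}$$

We make two remarks.

1. The theorem permits $\theta$ of order $\rho^{-1/2}$. The condition of [1, Theorem 1] requires $\theta<\rho^{-2}$ and $S=N$.
2. The theorem demands a large cohort even when $\zeta=0$, and its error floor does not decrease with $\eta$. The next section shows that both features are unavoidable.

## V. Lower Bounds

Multiplying all losses by a positive constant does not change the models generated by FEDL. We therefore take $\beta=1$ and $L=\rho$ in the constructions.

### A. The hard instance

Fix $\varepsilon\in(0,1/2]$ and a small $\delta>0$ depending only on $\varepsilon$. Choose
$$(b,\nu)=\begin{cases}\big(\delta^{-1},\ (4+2\varepsilon)/\sqrt\rho\big),&S\ge\delta^{-5},\\[2pt] \big(\delta^{2},\ 50\,\delta^{-2}/\sqrt\rho\big),&S<\delta^{-5},\end{cases}$$
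and set
$$c=2+b^2,\quad G=2+\delta,\quad k=\frac{b\nu}{2G},\quad\Lambda=(1-\delta)\rho,\quad\gamma=\min\Big\{\frac\nu{\sqrt\sigma},\,(1-\delta)\sqrt\rho\Big\}.$$

The model is $w=(x,Y,z)\in\mathbb R\times\mathbb R^{(N-1)\times N}\times\mathbb R^{N-1}$, so $d=N^2$. We write $Ye_n$ for column $n$ of $Y$. Let $a_1,\dots,a_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex centered at the origin. Define the cone $\mathcal C=\{(x,Y):x\ge k\|Y\|\}$ and two Huber functions, both zero at zero, by
$$H'(s)=\min\{(1+k^2)\Lambda s,\ \delta\}\quad(s\ge0),\qquad h'(s)=\max\Big\{-1,\min\Big\{1,\frac s{1-\delta}\Big\}\Big\}.$$
With $\Psi(x,Y)=H(\operatorname{dist}((x,Y),\mathcal C))$, the losses are
$$F_n(w)=\frac{(1+x)^2}2+\delta x+\frac c2\big(\|Y\|^2+\|z+bYe_n\|^2\big)+\Psi(x,Y)+h\big(1+x+\gamma\langle a_n,z\rangle\big).\tag{7}$$
Training starts at $w^0=0$. Nothing in this instance depends on the hyper-learning rate.

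**Lemma 2.** *For all $\rho$ larger than a constant depending on $\delta$, the losses (7) satisfy Assumption 1 and have the common minimizer $w^*=(-1,0,0)$.*

The idea is easiest to see for large $S$. To make progress, the global model must decrease $x$ and leave $\mathcal C$. The gradient used by the UEs has an error of length about $\nu$ in the $z$ coordinates, and UE $n$ responds by moving its own column of $Y$. The penalty $\Psi$ stops each local model about $2\eta/\rho$ outside $\mathcal C$.

Because the UEs move different columns, averaging shrinks $\|Y\|$ and moves the model back into the cone by about $\eta\nu^2/8$. This exceeds $2\eta/\rho$ when $\nu>4/\sqrt\rho$, regardless of $\eta$. Sampling and local inexactness together supply an error of about $\sqrt{\rho\sigma}+2\theta=4\chi/\sqrt\rho$, which explains the threshold.

### B. Small hyper-learning rates

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there are $\rho_0,\eta_0,c_0>0$ with the following property. Let $\rho\ge\rho_0$, $10\le S<N$ and $\chi\ge1+\varepsilon$. For every admissible schedule with $\eta_1\le\eta_0$, there is a $\theta$-run on (7) such that, for every $T$,*
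$$\Pr\big[F(w^t)\ge F(w^0)\text{ for all }t\le T\big]\ge1-\sum_{t=1}^TN^{-c_0/\eta_t}.\tag{8}$$

If $\rho\sqrt\sigma/4\ge1+\varepsilon$, the theorem applies with $\theta=0$, so the run that fails is the exact run. For $\eta_t=(t+t_0)^{-p}$ with large $t_0$, the infinite sum in (8) is arbitrarily small. FEDL then never improves on $w^0$, with high probability.

A variant of (7) shows that the error floor in (6) has the right order.

**Theorem 3.** *There are absolute constants $\rho_0,\eta_0,c_0,c_1>0$ with the following property. For all $\rho\ge\rho_0$, $10\le S<N$ and $\zeta>0$, there are losses satisfying Assumption 1 with this $\zeta$, and an initial model, such that for every admissible schedule with $\eta_1\le\eta_0$ and every $T$, the exact run satisfies*
$$\Pr\Big[\Delta_t\ge c_1\frac{\rho\sigma\zeta^2}\beta\text{ for all }t\le T\Big]\ge1-\sum_{t=1}^TN^{-c_0/\eta_t}.$$

### C. All constant hyper-learning rates

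**Lemma 3.** *Let $\rho\ge80$ and $S\ge2$. In dimension at most $2N^6$, there are quadratic losses satisfying Assumption 1 with $\zeta=0$ and the following property. For every constant $\eta\ge6400/\rho$, every $w^0\ne w^*$ and every sequence of cohorts, the exact run has $\Delta_t+\Delta_{t+1}\to\infty$.*

Following the convergence criterion of [1], let $K_g$ be the least $K$ such that $\mathbb E\Delta_t\le\Delta_0/2$ for all $t\ge K$. If there is no such $K$, let $K_g=\infty$.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2]$. There is $c_2>0$ such that the following hold for all sufficiently large $\rho$ and all $10\le S<N$.*

*a) If $\chi\le1-\varepsilon$, then $\eta=\varepsilon/(60\rho)$ gives $K_g\le170\rho^2/\varepsilon^2$ for every instance with $\zeta=0$ and every $\theta$-run.*

*b) If $\chi\ge1+\varepsilon$, there is one instance with $\zeta=0$, of dimension polynomial in $N$, on which every constant $\eta>0$ has a $\theta$-run with $K_g\ge N^{c_2\rho}$.*

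We add some remarks on the scope of these results.

1. The instance is chosen before $\eta$, so tuning $\eta$ on the instance does not help.
2. The obstruction belongs to FEDL. When $\zeta=0$, stochastic gradient descent halves its expected squared distance to $w^*$ in $O(\rho)$ rounds, even with one UE per round [13].
3. The threshold is asymptotic in $\rho$, and we have not optimized $\rho_0$, $\eta_0$ or $c_0$. The lower bounds use a specific initial model and losses that are smooth but not twice differentiable. They limit what can be proved under Assumption 1, and they do not contradict the experiments of [1].

## VI. UE Sampling over Wireless Networks

In the time-sharing uplink of [1], the communication time and energy of a round are sums over the transmitting UEs. For fixed slots and powers, sampling divides their expectations by $N/S=1+(N-1)\sigma$. The condition $\chi<1$ is equivalent to $\theta<2/\sqrt\rho$ together with
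$$\frac NS<1+\frac{16(N-1)}{\rho^2}\Big(1-\frac{\theta\sqrt\rho}2\Big)^2.\tag{9}$$
By Corollary 1, this is asymptotically the largest per-round saving compatible with a polynomial worst-case guarantee. There are three regimes.

a) **Large networks** ($N\gg\rho^2$). Exact local solutions require about $\rho^2/16$ UEs per round. Relaxing the local accuracy to $\theta=1/\sqrt\rho$ multiplies this number by four.

b) **Medium networks** ($\rho\ll N\ll\rho^2$). Only about $16N^2/\rho^2$ UEs may be left out of a round, which is a vanishing fraction.

c) **Small networks** ($10\le N-1\le\rho/(4+4\varepsilon)$). The choice $S=N-1$ gives $\sqrt\sigma=1/(N-1)$ and $\chi\ge1+\varepsilon$. Omitting one random UE per round changes the worst-case number of rounds from polynomial in $\rho$ to exponential, even with exact local solutions.

## VII. Conclusions

We located the limit of FEDL's convergence theory under UE sampling. Sampling error and local inexactness draw on a single budget, $\chi<1$. Within it, FEDL converges linearly up to an error floor of order $\rho\sigma\zeta^2/\beta$. Beyond it, one instance defeats all constant hyper-learning rates. Lower bounds for cohorts smaller than ten, and the effect of a bounded third derivative, remain open.

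## Appendix

### A. Standard facts

Let $f$ be $L$-smooth and $\beta$-strongly convex, and let $q=\nabla f(w+y)-\nabla f(w)$. By [14, Section 2.1],
$$\|q\|^2+\beta L\|y\|^2\le(L+\beta)\langle q,y\rangle,\tag{10}$$
and also $\langle q,y\rangle\ge\beta\|y\|^2$ and $\|\nabla f(w)\|^2\ge2\beta(f(w)-\min f)$.

For vectors $q_n$ with mean $\bar q$, a uniform cohort satisfies
$$\mathbb E\|\operatorname{avg}q_n-\bar q\|^2=\frac\sigma N\sum_n\|q_n-\bar q\|^2.\tag{11}$$

For a finite convex function $f$, the Moreau envelope $\min_y\{f(y)+\frac M2\|\cdot-y\|^2\}$ is convex and $M$-smooth [15].

### B. Proof of Lemma 1

a) Put $q_n=\nabla F_n(w)-\nabla F_n(w^*)$, whose mean is $\nabla F(w)$, and put $R=\|w-w^*\|$. Averaging (10) over all UEs gives
$$\frac1N\sum_n\|q_n\|^2\le(L+\beta)\|\nabla F(w)\|R-\beta LR^2\le\tau^2\|\nabla F(w)\|^2.$$
The variance of the $q_n$ is thus at most $(\tau^2-1)\|\nabla F(w)\|^2\le\frac\rho4\|\nabla F(w)\|^2$. The variance of the $\nabla F_n(w^*)$ is $\zeta^2$. The claim follows from (11) and Minkowski's inequality.

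b) Let $m_\pm=(L\pm\beta)/(2L\beta)$. Completing the square in (10) gives $\|d_n+\eta m_+\tilde g\|\le\eta m_-\|\tilde g\|$. Hence
$$\langle p,d_n\rangle\le-\eta\big(m_+\langle p,\tilde g\rangle-m_-\|p\|\|\tilde g\|\big).$$
We have $(L+\beta)m_+=2\tau^2$ and $(L+\beta)m_-=2\tau\sqrt{\tau^2-1}$. It remains to apply
$$2\tau\sqrt{\tau^2-1}\,\|p\|\|\tilde g\|\le(\tau^2-1)\|p\|^2+\tau^2\|\tilde g\|^2.\qquad\blacksquare$$

### C. Proof of Theorem 1

Set $w^{-1}=w^0$ and $D_0=0$, and define
$$p_t=\nabla F(w^t),\qquad D_t^2=\operatorname{avg}_{\mathcal S_t}\|w_n^t-w^{t-1}\|^2,\qquad\xi_t=\operatorname{avg}_{\mathcal S_t}\nabla F_n(w^{t-1})-p_{t-1}.$$

*Gradient error.* Smoothness gives $\|p_t-p_{t-1}\|\le LD_t$ and $\|p_t-g^t\|\le\|\xi_t\|+2LD_t$. By (2),
$$\|p_t-\tilde g_n^t\|\le E_t:=\theta\|p_t\|+(1+\theta)\|\xi_t\|+4LD_t.$$
Write $\|\cdot\|_2$ for the root mean square, and let $s=\theta+(1+\theta)\sqrt{\sigma\rho}/2$. The hypothesis gives $s\le\tau s\le1-\varepsilon$. Since $\mathcal S_t$ is independent of $w^{t-1}$, Lemma 1a yields
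$$\|E_t\|_2\le s\|p_t\|_2+5L\|D_t\|_2+2\sqrt\sigma\zeta.$$
Multiplying by $\tau$ and using convexity of the square with weights $1-\varepsilon$ and $\varepsilon$, we obtain
$$\tau^2\,\mathbb EE_t^2\le(1-\varepsilon)\mathbb E\|p_t\|^2+\frac{\tau^2}\varepsilon\big(50L^2\mathbb ED_t^2+8\sigma\zeta^2\big).\tag{12}$$

*Descent.* Let $d_n=w_n^{t+1}-w^t$, and note that $\frac1{4\beta}\le\frac{\tau^2}{L+\beta}\le\frac1{2\beta}$. Strong convexity gives
$$\langle p_t,d_n\rangle\le-\frac\beta\eta\|d_n\|^2+E_t\|d_n\|\le-\frac\beta{2\eta}\|d_n\|^2+\frac{2\eta\tau^2}{L+\beta}E_t^2.$$
We add this inequality with weight $\varepsilon/4$ to Lemma 1b with weight $1-\varepsilon/4$:
$$\langle p_t,d_n\rangle\le-\frac\eta{L+\beta}\Big[\big(1-\tfrac\varepsilon4\big)\|p_t\|^2-\big(1+\tfrac\varepsilon4\big)\tau^2E_t^2\Big]-\frac{\varepsilon\beta}{8\eta}\|d_n\|^2.$$
By smoothness, $\Delta_{t+1}\le\Delta_t+\operatorname{avg}\langle p_t,d_n\rangle+\frac L2D_{t+1}^2$. Now use (12), the inequality $(1-\frac\varepsilon4)-(1+\frac\varepsilon4)(1-\varepsilon)\ge\frac\varepsilon2$, and $\|p_t\|^2\ge2\beta\Delta_t$. This gives
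$$\mathbb E\Delta_{t+1}+\Big(\frac{\varepsilon\beta}{8\eta}-\frac L2\Big)\mathbb ED_{t+1}^2\le\Big(1-\frac{\varepsilon\eta}{2\rho}\Big)\mathbb E\Delta_t+\frac{\eta}{\varepsilon\beta}\big(32L^2\mathbb ED_t^2+5\sigma\zeta^2\big).$$
For $\eta\le\varepsilon/(30\rho)$, the coefficient of $\mathbb ED_{t+1}^2$ is at least $\frac{\varepsilon\beta}{10\eta}$, and that of $\mathbb ED_t^2$ is at most $\frac{\varepsilon\beta}{20\eta}$. Therefore $\Phi_t=\mathbb E[\Delta_t+\frac{\varepsilon\beta}{10\eta}D_t^2]$ satisfies
$$\Phi_{t+1}\le\Big(1-\frac{\varepsilon\eta}{2\rho}\Big)\Phi_t+\frac{5\eta\sigma\zeta^2}{\varepsilon\beta}.$$
Iterating from $\Phi_0=\Delta_0$ proves (6). $\blacksquare$

### D. Proof of Lemma 2

*Conventions for Appendices D–F.* We first choose $\delta$ small in terms of $\varepsilon$. We then choose $\rho_0$ large and $\eta_0$ small in terms of $\delta$. The notation $O(\cdot)$ hides absolute constants. With $\delta$ fixed, $o(1)$ denotes a quantity that tends to zero as $\rho_0\to\infty$ and $\eta_0\to0$, uniformly in $N$, $S$, $t$ and the cohorts. Each of $b$ and $c$ takes one of two values determined by $\delta$, so $\nu$, $b\nu$, $k$ and $c^2\eta_1$ are all $o(1)$.

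On the pair $(Ye_n,z)$, the quadratic part of (7) has Hessian $c\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}\otimes I$. The $2\times2$ matrix has determinant $1$ and trace $c$, so this Hessian has eigenvalues in $[1,c^2]$. The remaining eigenvalues are $1$ and $c$. All other terms of (7) are convex, so $F_n$ is $1$-strongly convex.

The function $\Psi$ is a Moreau envelope of $\delta\operatorname{dist}(\cdot,\mathcal C)$ and is $(1+k^2)\Lambda$-smooth. For a displacement $\dot w=(\dot x,\dot Y,\dot z)$, twice the first-order remainder of $F_n$ is therefore at most
$$c^2\|\dot w\|^2+(1+k^2)\Lambda(\dot x^2+\|\dot Y\|^2)+\frac{(|\dot x|+\gamma\|\dot z\|)^2}{1-\delta}.$$
We have $(|\dot x|+\gamma\|\dot z\|)^2\le\gamma^2\|\dot z\|^2+(1+\gamma)\|\dot w\|^2$ and $\gamma^2/(1-\delta)\le\Lambda$. The total is at most $(1-\delta+o(1))\rho\|\dot w\|^2\le\rho\|\dot w\|^2$.

The point of $\mathcal C$ nearest to $(-1,0)$ is the origin. Hence $\nabla\Psi(-1,0)=(-\delta,0)$ and $\nabla F_n(-1,0,0)=0$. $\blacksquare$

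### E. Proof of Theorem 2

**Step 1: Parameters.** Define
$$\nu'=\nu-\gamma\sqrt\sigma,\qquad\Xi=\frac{kb\nu\Lambda}c,\qquad m_S=1-\frac{1.55}S,\qquad\Gamma_S=\Big(m_S-\frac12\Big)\Big(1-\frac{2.55}{m_S\sqrt S}\Big).$$
For $S\ge10$, the number $\Gamma_S$ increases with $S$. Moreover $\Gamma_{10}>0.015$ and $\Gamma_S=\frac12-O(S^{-1/2})$. We claim that
$$\frac{b^2}S\le\delta^3,\qquad0\le\nu'\le2\theta,\qquad\gamma\nu\le\frac c2,\qquad\Xi=O(1),\qquad\Xi\,\Gamma_S\ge2+2\varepsilon-O(\delta).\tag{13}$$
The first bound is immediate. For the others there are two cases.

- Let $S\ge\delta^{-5}$. Then $(1-\delta)\sqrt{\rho\sigma}+2\theta\ge4(1-\delta)\chi/\sqrt\rho\ge\nu$, which bounds $\nu'$. Also $\gamma\nu\le5\le c/2$, $\Xi=(2+\varepsilon)^2-O(\delta)$ and $\Gamma_S=\frac12-O(\delta)$.
- Let $S<\delta^{-5}$. Since $S<N$, we have $\sigma\ge S^{-2}$ and hence $\nu/\sqrt\sigma=o(1)$. Thus $\nu'=0$ and $\gamma\nu=o(1)$. Also $\Xi=312.5-O(\delta)$, so $\Xi\Gamma_S>4$.

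**Step 2: Gradients.** On the set $\Omega_n=\{w:x+\gamma\langle a_n,z\rangle\ge-\delta\}$, the last term of (7) has $h'=1$. There,
$$\nabla F_n(w)=\big(G+x,\ \ cY+cb(z+bYe_n)e_n^\top,\ \ c(z+bYe_n)+\gamma a_n\big)+(\nabla\Psi(x,Y),0).\tag{14}$$
On $\mathcal C$ we have $\nabla\Psi=0$. If $k\|Y\|>x$ and $\|Y\|+kx>0$, the distance to $\mathcal C$ equals $(k\|Y\|-x)/\sqrt{1+k^2}$. Consequently, with $\mu=\Lambda(k\|Y\|-x)$,
$$\nabla\Psi=\mu\Big(-1,\frac{kY}{\|Y\|}\Big)\quad\text{if }\ 0<\mu\sqrt{1+k^2}<\delta\ \text{ and }\ \|Y\|+kx>0.\tag{15}$$

We will use the matrix norm $\|Y\|_S=\max\{\sqrt S\|Y\|,\ S\max_j\|Ye_j\|\}$. For any cohort and any vectors $q_n$,
$$\|\operatorname{avg}q_ne_n^\top\|_S\le\max_n\|q_n\|.\tag{16}$$

**Step 3: The run and its invariant.** Distinct vectors $a_n$ have inner product $-1/(N-1)$, so $u_t=\sigma^{-1/2}\operatorname{avg}_{\mathcal S_t}a_n$ is a unit vector. We define the run by
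$$\tilde g_n^t=g^t+(0,0,\nu'u_t)\quad\text{if }\nu'\le\theta\|g^t\|,$$
and by $\tilde g_n^t=g^t$ otherwise. This is a $\theta$-run. Write $g^t=(g_x^t,g_Y^t,g_z^t)$ and put
$$r^t=\frac{cz^t}\nu,\qquad r^{-1}=0,\qquad v^t=\frac{g_z^t+\nu'u_t}\nu,\qquad X_t=-\langle r^{t-1},u_t\rangle\,\mathbf 1\{\|r^{t-1}\|\le1\}.$$
Let $W_0=0$, $W_{t+1}=(1-\eta_{t+1})W_t+\eta_{t+1}X_t$ and $\alpha=\delta^2/(2c)$. The invariant $\mathcal I_t$ consists of the following bounds.

- **(a)** $k\|Y^t\|\le x^t\le k\eta_{t+1}$ and $\|cY^t\|_S\le1.54\,b\nu\eta_{t+1}$.
- **(b)** $|g_x^t-G|\le3\eta_1$, $\ \|g_Y^t\|_S\le2\delta b\nu$, and $\|v^t-u_t-r^{t-1}\|\le c\eta_1$.
- **(c)** $\|r^t-r^{t-1}\|\le c\eta_1$ and $\|r^t\|^2\le\delta^2/2+cW_t$.

Since $w^0=0$ and $g^0=(G,0,\gamma\sqrt\sigma u_0)$, the invariant $\mathcal I_0$ holds. Steps 4–7 show that $\mathcal I_t$ and $W_t\le\alpha$ imply $\mathcal I_{t+1}$, for every cohort $\mathcal S_{t+1}$.

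We drop the index $t$, mark round $t+1$ by "$+$", and put $\eta=\eta_{t+1}$ and $U=\eta b\nu$. The hypotheses give
$$\|r\|\le\delta,\qquad v=u+r+o(1),\qquad\big|\|v\|-1\big|\le2\delta,\qquad 2\le g_x\le3.$$
By (13), $\nu'\le\theta\|g\|$, so $\tilde g_n=(g_x,g_Y,\nu v)$. Also $x\ge0$ and $\gamma\|z\|\le\delta/2$. Thus (14) holds at $w$, with $\nabla\Psi=0$.

**Step 4: The local models.** For $n\in\mathcal S_{t+1}$, define
$$B=cY-\eta g_Y,\qquad R_n=B+Uve_n^\top,\qquad\mu_n=\frac{\eta g_x-x+k\|R_n\|/c}{1+1/\Lambda+k^2/c},\qquad\omega_n=1-\frac{k\mu_n}{\|R_n\|}.$$
By (a) and (b), $\|B\|_S\le1.55U$. Considering column $n$ of $R_n$, and expanding $\|R_n\|^2$, we get
$$\|R_n\|\ge(m_S-2\delta)U,\qquad\Big|\frac{\|R_n\|^2}{U^2}-\|v\|^2\Big|\le\frac{1.55^2+3.1\|v\|}S\le\frac{5.52}S.\tag{17}$$
As $S\ge10$, this implies $\|R_n\|\le1.248U$. Next, $\mu_n=\eta(G+o(1))$, so $k\mu_n=U(\frac12+o(1))$. It follows that
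$$0<\omega_n\le0.6,\qquad\omega_n=1-\frac1{2\|v\|}+O(1/S)+o(1).\tag{18}$$

We claim that the local model $w_n^+=(x_n,Y_n,z_n)$, with $r_n=cz_n/\nu$, is given by
$$x_n=x-\eta g_x+\mu_n,\qquad cY_n=\omega_nR_n,\qquad r_n=r-\eta v-\frac b\nu(cY_n-cY)e_n.\tag{19}$$
We first check that (14) and (15) apply at this point. By the definition of $\mu_n$ and by (17),
$$k\|Y_n\|-x_n=\frac{\mu_n}\Lambda,\qquad c\|Y_n\|=\|R_n\|-k\mu_n\ge\ell:=\Big(m_S-\frac12-3\delta\Big)U\ge\frac U3.\tag{20}$$
Here $0<\mu_n=o(1)$, and $\|Y_n\|+kx_n\ge U/(3c)-U/\Lambda>0$. Thus (15) applies with $\mu=\mu_n$.

The last formula in (19) can be rewritten as
$$r_n=r-\eta\big[(1+b^2\omega_n)v+b^2y_n\big],\qquad y_n=\frac{(\omega_nB-cY)e_n}U,\qquad\|y_n\|\le\frac{2.5}S.\tag{21}$$
Hence $\|r_n-r\|\le c\eta$. This gives $\gamma\|z_n\|\le\delta/2+o(1)$, while $x_n\ge-\mu_n/\Lambda=-o(1)$. The point (19) therefore lies in $\Omega_n$.

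By (14) and (15), the gradient of $F_n$ at (19) minus its gradient at $w$ has the components
$$\begin{aligned}x:&\quad x_n-x-\mu_n=-\eta g_x,\\ z:&\quad\nu(r_n-r)+b(cY_n-cY)e_n=-\eta\nu v,\\ Y:&\quad cY_n-cY-Uve_n^\top+k\mu_nR_n/\|R_n\|=B-cY=-\eta g_Y.\end{aligned}$$
This is (2). Since $\nabla F_n$ is injective, the claim follows.

**Step 5: Averaging returns the model to the cone.** By (16) and (18),
$$\|cY^+\|_S\le0.6\big(\|B\|_S+U\|v\|\big)\le(1.53+1.2\delta)U\le1.54\,b\nu\eta_{t+2}.$$
The last inequality uses $\eta\le(1+\eta_1)\eta_{t+2}$, which follows from (4). Similarly, $x^+\le k\max_n\|Y_n\|\le kU\le k\eta_{t+2}$.

Let $\hat R_n=R_n/\|R_n\|$. By (16) and (17),
$$\|\operatorname{avg}\hat R_n\|\le\frac{2.55+2\delta}{(m_S-2\delta)\sqrt S}.$$
Write $cY^+=\operatorname{avg}\,(c\|Y_n\|-\ell)\hat R_n+\ell\operatorname{avg}\hat R_n$. The coefficients are nonnegative by (20), so the triangle inequality gives
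$$\operatorname{avg}c\|Y_n\|-c\|Y^+\|\ge\ell\big(1-\|\operatorname{avg}\hat R_n\|\big)\ge U\big(\Gamma_S-O(\delta)\big).$$
Combining this with (20) and (13), we obtain
$$x^+-k\|Y^+\|\ge\frac\eta\Lambda\Big[\Xi\big(\Gamma_S-O(\delta)\big)-G-o(1)\Big]\ge\frac\eta\Lambda\big(2\varepsilon-O(\delta)\big)>0.$$
This proves (a).

**Step 6: The gradient estimate.** By (2), (3) and (14),
$$\begin{aligned}g_x^+-G&=x-\eta g_x,\\ g_Y^+&=cY+b\operatorname{avg}\,(\nu r+bcYe_n)e_n^\top-\eta g_Y,\\ v^+-u^+-r&=\frac b\nu\operatorname{avg}cYe_n-\eta v.\end{aligned}$$
The first expression has absolute value at most $3\eta$. By (16), the second has $\|\cdot\|_S$ norm at most $b\nu(\delta+o(1))\le2\delta b\nu$. The third has norm at most $\eta(0.154b^2+2)\le c\eta$. This proves (b).

**Step 7: The $z$ coordinates.** Step 4 already gives $\|r^+-r\|\le c\eta$. Let $\phi$ be the gradient of the $1$-strongly convex and $c$-smooth function
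$$p\mapsto\tfrac12\|p\|^2+\tfrac{b^2}2\big(\|p\|-\tfrac12\big)_+^2.$$
For $\|p\|\ge\frac12$ we have $\phi(p)=p+b^2(1-\frac1{2\|p\|})p$. In particular, $\phi(u)=\frac c2u$. From (18), (21), $b^2/S\le\delta^3$ and $v=u+r+o(1)$, we get
$$r^+=r-\eta\big[\phi(u+r)+O(\delta^3)\big].$$
Strong convexity gives $\langle r,\phi(u+r)\rangle\ge\|r\|^2+\frac c2\langle r,u\rangle$. By (c), $-\langle r,u\rangle=X_t+o(1)$. Therefore
$$\|r^+\|^2\le(1-2\eta)\|r\|^2+\eta\big(cX_t+O(\delta^4)+o(1)\big)\le(1-\eta)\|r\|^2+\eta\Big(cX_t+\frac{\delta^2}2\Big).$$
The right-hand side is at most $\delta^2/2+cW_{t+1}$. This proves (c) and completes the induction step.

**Step 8: Probability.** We use the exponential moment method of Bennett and Freedman [16]. The vector $u_t$ is independent of the earlier cohorts and has mean zero. The permutation symmetry of the simplex gives $\mathbb Eu_tu_t^\top=I/(N-1)$. Since $r^{t-1}$ is determined by the earlier cohorts, $X_t$ has conditional mean zero and conditional second moment at most $1/(N-1)$. Also $|X_t|\le1$.

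Let $\lambda=\alpha\ln N$, so that $e^\lambda-1\le\alpha(N-1)$. For $0\le y\le\lambda$,
$$\mathbb E\big[e^{yX_t}\mid\mathcal S_0,\dots,\mathcal S_{t-1}\big]\le\exp\frac{e^y-1-y}{N-1}\le\exp\frac{y(e^\lambda-1)}{2(N-1)}\le e^{\alpha y/2}.$$
Now $W_t=\sum_{s=1}^tq_sX_{s-1}$, where $q_s=\eta_s\prod_{j=s+1}^t(1-\eta_j)$ and $\sum_sq_s\le1$. Condition (4) gives $\eta_{j-1}(1-\eta_j)\le\eta_j$, and hence $q_s\le\eta_t$. Taking $y=\lambda q_s/\eta_t$ for each $s$ and applying Markov's inequality, we obtain
$$\Pr[W_t>\alpha]\le e^{-\lambda\alpha/(2\eta_t)}=N^{-\alpha^2/(2\eta_t)}.$$

Let $c_0$ be the smaller of the two possible values of $\alpha^2/2$. By a union bound, $\mathcal I_0,\dots,\mathcal I_T$ all hold with the probability stated in (8). On this event $x^t\ge0$ for all $t\le T$. Since $\nabla F(w^0)=(G,0,0)$, convexity gives $F(w^t)\ge F(w^0)+Gx^t\ge F(w^0)$. $\blacksquare$

### F. Proof of Theorem 3

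Take $\varepsilon=1/2$ and $\gamma=\nu/\sqrt\sigma$, so that $\nu'=0$. Replace the last term of (7) by $h(1+x)+\gamma\langle a_n,z\rangle$. Assumption 1 holds as in Appendix D, because $\gamma$ now multiplies a linear term. Formula (14) holds whenever $x\ge-\delta$.

In Appendix E, the hypothesis on $\chi$ was used only to bound $\nu'$, and the bound on $\gamma\nu$ only to justify (14). That proof therefore applies to the exact run on the modified losses and gives (8).

The minimizer of $F$ is still $w^*=(-1,0,0)$, and now $\nabla F_n(w^*)=(0,0,\gamma a_n)$. Hence $\rho\sigma\zeta^2=\rho\nu^2$ is at most an absolute constant, while $\Delta_0\ge\frac12\|w^0-w^*\|^2=\frac12$. Finally, replacing $F_n$ by $s^2F_n(\cdot/s)$ multiplies the models and $\zeta$ by $s$ and the gaps by $s^2$. This gives every value of $\zeta>0$. $\blacksquare$

### G. Proof of Lemma 3

Let $q=\lceil8\ln N\rceil$. By Hoeffding's inequality, a uniform vector in $\{\pm q^{-1/2}\}^q$ has inner product above $1/2$ with a fixed such vector with probability at most $e^{-q/8}\le1/N$. We can thus choose unit vectors $s_1,\dots,s_N$ greedily, with pairwise inner products at most $1/2$. Every cohort mean $\bar s$ then satisfies $\|\bar s\|^2\le3/4$.

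The standard Clifford matrices
$$P_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-j)},\qquad j=1,\dots,q,$$
have order $2^q\le2N^6$. They are symmetric, anticommute and square to $I$. Hence $P(s)=\sum_js(j)P_j$ satisfies $P(s)^2=\|s\|^2I$.

Take $F_n(w)=\frac12w^\top A_nw$, where
$$A_n=\tfrac{\rho+1}2I+\tfrac{\rho-1}2P(s_n),\qquad A_n^{-1}=\tfrac1\rho\Big(\tfrac{\rho+1}2I-\tfrac{\rho-1}2P(s_n)\Big).$$
The eigenvalues of $A_n$ are $1$ and $\rho$. Let $A$ and $M$ be the means of $A_n$ and $A_n^{-1}$ over $\mathcal S_t$. Then
$$MA=AM=(1+\lambda)I,\qquad\lambda=\frac{(\rho-1)^2}{4\rho}\big(1-\|\bar s\|^2\big)\ge\frac\rho{20}.$$
The exact run is $w^t=w^{t-1}-\eta Mg^{t-1}$ and $g^t=Aw^{t-1}-\eta g^{t-1}$. Solving backwards gives
$$\lambda w^{t-1}=Mg^t-w^t,\qquad\eta\lambda g^{t-1}=g^t-Aw^t.$$
Put $V_t=\|g^t\|+\frac\rho{80}\|w^t\|$. Since $0\preceq M\preceq I$ and $0\preceq A\preceq\rho I$,
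$$V_{t-1}\le\Big(\frac{20}{\eta\rho}+\frac14\Big)\|g^t\|+\Big(\frac{20}\eta+\frac14\Big)\|w^t\|\le\frac{V_t}2.$$
The last inequality uses $\eta\ge6400/\rho$ and $\rho\ge80$. Thus $V_t\ge2^tV_0$. Finally, $M\succeq I/\rho$ gives $\|g^t\|\le\frac\rho\eta\|w^{t+1}-w^t\|$, so $\|w^t\|+\|w^{t+1}\|\to\infty$. $\blacksquare$

### H. Proof of Corollary 1

a) We have $\theta\le2/\sqrt\rho$, so for large $\rho$ Theorem 1 applies with $\varepsilon/2$ in place of $\varepsilon$. The contraction factor is $1-\varepsilon^2/(240\rho^2)$, which gives the stated bound.

b) Add the losses of Theorem 2 and Lemma 3 on disjoint blocks of coordinates. Start the first block at $0$. Start the second at a nonzero point so small that the first block carries at least $3/4$ of $\Delta_0$. Use the run of Appendix E in the first block and the exact run in the second. Together they form a $\theta$-run.

If $\eta\ge6400/\rho$, Lemma 3 and Fatou's lemma give $K_g=\infty$.

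Otherwise $\eta\le\eta_0$ for large $\rho$. Take $T=\lfloor\frac14N^{c_0\rho/6400}\rfloor$. By (8), $\mathbb E\Delta_T\ge\frac34\cdot\frac34\Delta_0>\frac12\Delta_0$. Hence $K_g>T$, which proves the claim with $c_2=c_0/12800$ for large $\rho$. $\blacksquare$
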